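# Nearly Optimal Complexity of the Lipschitz Complementarity Problem on a Second-Order Cone under the Uniform P\*-Property

Claude

*Autonomous unpublished manuscript*

**Abstract** The uniform $P^*$-property is a relaxation of strong monotonicity under which certain merit functions for the second-order cone complementarity problem still provide error bounds. We ask what this relaxation costs when the problem has to be solved. For an $L$-Lipschitz mapping with modulus $\rho$ and a single cone in $\mathbb R^n$, $n\ge3$, it costs at most logarithmic factors. Up to such factors, $\min\{n,L/\rho\}$ evaluations of the mapping suffice, and deterministic methods need that many even for strongly monotone affine mappings. The reason is that the solution map is pseudomonotone in the directions orthogonal to the axis of the cone, although the problem itself may violate the Minty condition. For a fixed number $m$ of such cones, the complexity remains polynomial in the dimension and in the logarithms of the condition number and the accuracy. Under the weaker uniform Jordan $P$-property and for $m\ge2$, deterministic methods need $\Omega(\varepsilon^{1-m})$ evaluations to reach residual $\varepsilon$, even with a fixed condition number.

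**Keywords** Complementarity problems · Evaluation complexity · Jordan products · Pseudomonotonicity · Second-order cones · Uniform $P^*$-property

## 1 Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for a vector $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ and

$$\mathcal K^{k}:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{k-1}\mid \|x_2\|\le x_1\}.$$

We consider nonpolyhedral factors, that is, $n_j\ge3$. Until Sect. 5 there is one factor, $\mathcal K=\mathcal K^n$.

A common approach to (1) is to minimize a merit function, and several merit functions bound the distance to the solution when $F$ is strongly monotone [1]. Chen [2] showed that two of them do so under the uniform $P^*$-property; see Liu, Zhang and Wang [3] for symmetric cones. This condition lies between strong monotonicity and one of the $P$-properties developed in [4, 5]:

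$$\text{strong monotonicity}\ \Longrightarrow\ \text{uniform }P^*\text{-property}\ \Longrightarrow\ \text{uniform Jordan }P\text{-property}. \tag{2}$$

An error bound tells a method when to stop, but not whether any method can get there quickly. So we ask: *at which step of (2) does the SOCCP become hard to solve?*

The left end of (2) is well understood. If $F$ is $L$-Lipschitz and strongly monotone with modulus $\rho$, and $\kappa:=L/\rho$, then $O(\kappa)$ evaluations of $F$ suffice, up to a logarithmic factor [6]. Cutting-plane methods run in polynomial time for strongly monotone [7] and monotone [8] problems. Anagnostides, Farina, Sandholm and Zhang [9] recently extended this to the Minty condition, which requires some $\zeta^*\in\mathcal K$ with $\langle F(\zeta),\zeta-\zeta^*\rangle\ge0$ for all $\zeta\in\mathcal K$. These results do not cover the uniform $P^*$-property, since it does not imply the Minty condition (Example 2.1). Convergent methods are known under other $P$-type conditions, for instance the continuation method of Chua and Yi [10]. To our knowledge, the worst-case complexity of the last two classes in (2) has not been studied.

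The purpose of this paper is to answer the question for Lipschitz mappings, leaving open only the uniform Jordan $P$-property on a single cone. Let $R$ measure the size of the problem (Definition 2.2), let $\varepsilon$ be the required distance to the solution, and put $\Lambda:=\ln(2\kappa R/\varepsilon)$. For one cone and the uniform $P^*$-property with modulus $\rho$, we show that

$$O\big(\min\{n,\kappa\}\,\Lambda^4\big) \tag{3}$$

evaluations suffice (Propositions 3.2 and 4.1). For deterministic methods and $\varepsilon\le R/6$, the factor $\min\{n,\kappa\}$ is needed already under strong monotonicity (Proposition 4.2). Both of our methods rest on a pseudomonotonicity property of the solution map (Proposition 3.1). For a fixed number $m\ge2$ of cones, the first step in (2) preserves polynomial complexity and the second destroys it (Propositions 5.1 and 5.2).

## 2 Preliminaries

In this section, we fix notation, state the conditions on $F$, and describe the model of computation. We write $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$ and $F=(F_1,F_2)$. The Jordan product is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$, with identity $e=(1,0)$. We call $\mathbb Re$ the *axis*. The spectral values $\lambda_i(x)=x_1+(-1)^i\|x_2\|$, $i=1,2$, are $\sqrt2$-Lipschitz functions of $x$. The projection onto $\mathcal K$ is $(\cdot)_+$, and $N_{\mathcal C}(x)$ is the normal cone of a convex set $\mathcal C$ at $x$ (empty if $x\notin\mathcal C$).

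For a unit vector $w\in\mathbb R^{n-1}$, put

$$u_w^{(i)}:=\tfrac12\big(1,(-1)^iw\big),\qquad E_w:=\operatorname{span}\{u_w^{(1)},u_w^{(2)}\}.$$

The vectors $u_w^{(i)}$ are orthogonal idempotents with sum $e$. Every $x$ decomposes as

$$x=[x]_1u_w^{(1)}+[x]_2u_w^{(2)}+x^\perp,\qquad [x]_i:=x_1+(-1)^i\langle x_2,w\rangle,\qquad x^\perp\perp E_w,$$

and $\|x\|^2=\frac12([x]_1^2+[x]_2^2)+\|x^\perp\|^2$. We call $[x]_1,[x]_2$ the *$w$-coordinates* of $x$. They lie in $[\lambda_1(x),\lambda_2(x)]$, and for $x\in E_w$ they are the spectral values in some order. We also use the bilinear forms

$$B_i^w(d,g):=2\langle d\circ g,u_w^{(i)}\rangle=\langle d,g\rangle+(-1)^i\langle d_1g_2+g_1d_2,\,w\rangle. \tag{4}$$

**Property 2.1**

(a) $B_i^w(d,g)=[d]_i[g]_i+\langle d^\perp,g^\perp\rangle$. In particular, $|B_i^w(d,g)|\le2\|d\|\|g\|$.

(b) Let $x,y\in E_w$ have $w$-coordinates $s_i,t_i$, and let $x',y'\in E_{w'}$ have $w'$-coordinates $s_j',t_j'$. Then

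$$B_i^w(x'-x,y'-y)=\sum_{j=1}^2p_{ij}(s_j'-s_i)(t_j'-t_i),\qquad p_{ij}:=2\langle u_w^{(i)},u_{w'}^{(j)}\rangle\in[0,1].$$

*Proof* Part (a) follows by expanding (4). By (a), the left side in (b) is unchanged when $x,y$ are replaced by $s_ie,t_ie$. Now use $(x'-s_ie)\circ(y'-t_ie)=\sum_j(s_j'-s_i)(t_j'-t_i)u_{w'}^{(j)}$. □

**Definition 2.1** Let $\rho>0$. For $\zeta,\xi\in\mathbb R^n$, write $d=\zeta-\xi$ and $g=F(\zeta)-F(\xi)$. A continuous mapping $F$

(a) is *strongly monotone* with modulus $\rho$ if $\langle d,g\rangle\ge\rho\|d\|^2$ for all $\zeta,\xi$;

(b) has the *uniform $P^*$-property* with modulus $\rho$ if $\max_iB_i^w(d,g)\ge\rho\|d\|^2$ for all $\zeta,\xi,w$ with $\xi\in E_w$;

(c) has the *uniform Jordan $P$-property* with modulus $\rho$ if $\lambda_2(d\circ g)\ge\rho\|d\|^2$ for all $\zeta,\xi$.

Part (b) is [2, Definition 2.1(g)] with the constant doubled, so that (2) preserves the modulus. The spectral vectors of a point $\xi$ on the axis are not unique. The choice does not matter, because $\xi$ is a limit of off-axis points of each $E_w$ and $F$ is continuous.

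**Property 2.2** If $F$ has the uniform $P^*$-property with modulus $\rho$ and $\xi$ lies on the axis, then $\langle F(\zeta)-F(\xi),\zeta-\xi\rangle\ge\rho\|\zeta-\xi\|^2$ for all $\zeta$.

*Proof* Since $n\ge3$, we may take $w\perp d_1g_2+g_1d_2$ in (4). □

Away from the axis, monotonicity can fail even at the solution.

**Example 2.1** Fix $w$, let $T=2^{16}$ and $\zeta^*=(2T,Tw)$, and define

$$F(\zeta):=\zeta-\zeta^*+\phi(\zeta-\zeta^*)\,u_w^{(2)},$$

where $\phi(v)$ is the median of the three numbers $-4[v]_1$ and $\pm\frac18\max\{0,1-\|v\|\}$. The increment of $\phi$ between $\xi-\zeta^*$ and $\zeta-\zeta^*$ satisfies $|\Delta\phi|\le\max\{4|[d]_1|,\|d\|/8\}$, so $F$ is $5$-Lipschitz.

If $\|d\|\ge1$ or $\|\xi-\zeta^*\|\ge2$, then $|\Delta\phi|\le\|d\|/4$ and $\langle d,g\rangle\ge\|d\|^2/2$. Consider the remaining pairs. If $|[d]_1|\ge\|d\|/32$, then $B_1^w(d,g)\ge2^{-10}\|d\|^2$. If not, then $|\Delta\phi|\le\|d\|/8$ and $B_2^w(d,g)\ge\|d\|^2/2$. Moreover, $w'=\xi_2/\|\xi_2\|$ is within $4/T$ of $w$, so replacing $w$ by $w'$ changes (4) by at most $20\|d\|^2/T$. Hence $F$ has the uniform $P^*$-property with modulus $2^{-11}$.

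The only solution is $\zeta^*$ (Lemma 3.2). For $\zeta=\zeta^*+\tau e$ with small $\tau\neq0$, we get $\langle F(\zeta),\zeta-\zeta^*\rangle=-\tau^2$. A point satisfying the Minty condition must solve (1), so that condition fails.

**Definition 2.2** We call $F$ *$(\rho,L,R)$-admissible* if it is $L$-Lipschitz, has the uniform $P^*$-property with modulus $\rho$, and satisfies $\|F(0)\|\le LR$ and $\|\zeta^*\|\le R$, where $\zeta^*$ solves (1). An *$\varepsilon$-solution* is a point within distance $\varepsilon$ of $\zeta^*$.

Lemma 3.2 shows that $\zeta^*$ exists and is unique, and that any positive $R\ge2\|F(0)\|/\rho$ can be used. Property 2.2 gives $\kappa=L/\rho\ge1$. We always assume $0<\varepsilon\le R$.

A *method* is a deterministic algorithm which is given $\rho,L,R,\varepsilon$ and accesses $F$ only through its values. It computes with real numbers, using arithmetic operations, comparisons and square roots. Implied constants are absolute unless stated otherwise.

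## 3 Pseudomonotonicity and Polynomial Complexity

In this section, we show that solving (1) inside one plane $E_w$ produces a cutting plane for $\zeta_2^*$. It is convenient to work with the closed convex sets

$$\mathcal C_I:=\{x\mid\lambda_1(x),\lambda_2(x)\in I\},$$

where $I=[a,b]$ with $a<b$, or $I=[0,\infty)$. The last choice gives $\mathcal K$. We begin with three lemmas. The first two adapt familiar estimates; compare [2, Proposition 3.1], [5] and [11, Theorem 4.5]. The third is a nested bisection, in the spirit of [12].

**Lemma 3.1** *Let $\mathcal C=\mathcal C_I$.*

(a) *We have $\nu\in N_{\mathcal C}(x)$ if and only if, for some $w$, $x,\nu\in E_w$ and $[\nu]_i\in N_I([x]_i)$ for $i=1,2$.*

(b) *For such a $w$ and every $\nu'\in N_{\mathcal C}(x')$, we have $B_i^w(x'-x,\nu'-\nu)\ge0$ for $i=1,2$.*

*Proof* (a) If the condition holds and $x'\in\mathcal C$, then $[x']_i\in I$, and so $\langle\nu,x'-x\rangle=\frac12\sum_i[\nu]_i([x']_i-[x]_i)\le0$. Conversely, let $\nu\in N_{\mathcal C}(x)$. Choose $w$ with $x+\nu\in E_w$, and obtain $x'\in E_w$ by projecting both coordinates of $x+\nu$ onto $I$. The pair $(x',x+\nu-x')$ satisfies the condition. Hence $x'$ is the projection of $x+\nu$ onto $\mathcal C$, which is $x$.

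(b) Apply (a) to $(x',\nu')$, and use Property 2.1(b) and the monotonicity of $N_I$. □

For an $L$-Lipschitz mapping $F$, put $\zeta^+:=(\zeta-F(\zeta)/L)_+$ and define the residual $r(\zeta):=\|\zeta-\zeta^+\|$. Since $L(\zeta-\zeta^+)-F(\zeta)\in N_{\mathcal K}(\zeta^+)$, we have

$$q\in F(\zeta^+)+N_{\mathcal K}(\zeta^+)\quad\text{for some }q\text{ with }\|q\|\le2Lr(\zeta). \tag{5}$$

**Lemma 3.2** *Let $F$ have the uniform $P^*$-property with modulus $\rho$, and let $\mathcal C=\mathcal C_I$. For each $q$, the inclusion $q\in F(\zeta)+N_{\mathcal C}(\zeta)$ has a unique solution $\zeta=S(q)$. If $\zeta=S(q)$ and $\zeta'=S(q')$, then for some $w$ with $\zeta\in E_w$,*

$$\rho\|\zeta'-\zeta\|^2\le\max_iB_i^w(\zeta'-\zeta,q'-q),\qquad\text{and hence}\qquad\|\zeta'-\zeta\|\le\frac2\rho\|q'-q\|. \tag{6}$$

*If $F$ is also $L$-Lipschitz, then*

$$r(\zeta)/3\le\|\zeta-\zeta^*\|\le5\kappa\,r(\zeta)\qquad\forall\zeta\in\mathbb R^n. \tag{7}$$

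*Proof* For any two solutions, $F(\zeta')-F(\zeta)=q'-q-(\nu'-\nu)$ with normal vectors $\nu,\nu'$. Definition 2.1(b) and Lemma 3.1(b) give (6), and thus uniqueness.

For bounded $I$, existence follows from Brouwer's theorem. For $I=[0,b]$ we have $S(F(0))=0$, so $\|S(q)\|\le2\|q-F(0)\|/\rho$. The constraint $\lambda_2\le b$ is therefore inactive for large $b$, which gives existence for $\mathcal K$.

The left inequality in (7) holds because $r$ is $3$-Lipschitz and $r(\zeta^*)=0$. The right one follows from $\|\zeta^+-\zeta^*\|\le4\kappa r(\zeta)$, a consequence of (5) and (6). □

**Lemma 3.3** *Let $I_1,I_2$ be compact intervals of length at most $W$. Let $G_1,G_2:I_1\times I_2\to\mathbb R$ be $M$-Lipschitz in each variable, and suppose that*

$$G_2(s,t')-G_2(s,t)\ge\mu(t'-t)\quad\text{for }t'\ge t,$$

*where $0<\mu\le M$. Let $0<\delta\le MW$ and $\eta:=\mu\delta/(8M)$. From $O(\ln^2(MW/\eta))$ values of $G_1,G_2$, each with error at most $\eta$, one can compute $(s,t)$ with*

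$$\operatorname{dist}\big(-G_1(s,t),N_{I_1}(s)\big)\le\delta,\qquad\operatorname{dist}\big(-G_2(s,t),N_{I_2}(t)\big)\le\delta.$$

*Proof* First let $f$ be $M$-Lipschitz on $[a,b]$, with values known up to $\eta$. Return $a$ if the computed value at $a$ is nonnegative, and $b$ if the computed value at $b$ is nonpositive. Otherwise bisect, keeping a computed sign change, until the length is at most $\eta/M$, and return an endpoint. The result $t$ always satisfies $\operatorname{dist}(-f(t),N_{[a,b]}(t))\le2\eta$.

The inclusion $0\in G_2(s,t)+N_{I_2}(t)$ is strongly monotone in $t$. So its solution $t(s)$ is $(M/\mu)$-Lipschitz, and the above procedure finds $\tilde t(s)$ within $2\eta/\mu$ of $t(s)$. Thus $f(s):=G_1(s,t(s))$ is $(2M^2/\mu)$-Lipschitz and can be evaluated with error $3M\eta/\mu$. Applying the procedure to this $f$ gives $s$ with $\operatorname{dist}(-f(s),N_{I_1}(s))\le6M\eta/\mu$. At $(s,\tilde t(s))$, both distances are at most $8M\eta/\mu=\delta$. □

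We now come to the structural fact behind both methods. Recall that $\Phi$ is *pseudomonotone* if $\langle\Phi(p),p'-p\rangle\ge0$ implies $\langle\Phi(p'),p'-p\rangle\ge0$. The idea of testing this on directions orthogonal to $\Phi(p)$ is classical [13].

**Proposition 3.1** *In the setting of Lemma 3.2, let $\zeta=S(q)$ and $\zeta'=S(q+(0,p))$, where $p\in\mathbb R^{n-1}$.*

(a) *If $\langle\zeta_2,p\rangle=0$, then $\langle\zeta_2',p\rangle\ge\rho\|\zeta'-\zeta\|^2$.*

(b) *If $\langle\zeta_2,p\rangle\ge0$, then $\langle\zeta_2',p\rangle\ge0$.*

*Thus, for every $q$, the mapping $p\mapsto S(q+(0,p))_2$ is pseudomonotone on $\mathbb R^{n-1}$.*

*Proof* (a) If $\zeta_2\neq0$, the vector $w$ in (6) is parallel to $\zeta_2$ and hence orthogonal to $p$. By (4), both terms of the maximum in (6) equal $\langle\zeta_2'-\zeta_2,p\rangle=\langle\zeta_2',p\rangle$. If $\zeta_2=0$, Property 2.2 and the monotonicity of $N_{\mathcal C}$ give $\rho\|\zeta'-\zeta\|^2\le\langle\zeta'-\zeta,(0,p)\rangle=\langle\zeta_2',p\rangle$.

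(b) The function $f(t):=\langle S(q+(0,tp))_2,p\rangle$ is continuous by (6). If $f(0)\ge0>f(1)$, then $f(t)=0$ for some $t\in[0,1)$. Part (a), applied to $q+(0,tp)$ and $(1-t)p$, gives $(1-t)f(1)\ge0$. This is a contradiction. □

We use Vaidya's cutting-plane method [14] in the following form. Suppose that a convex subset of $[-2R,2R]^k$ contains a ball of radius $\sigma$ and is given by a separation oracle. Then the method queries a point of the set within $O(k\ln(2kR/\sigma))$ oracle calls, with a number of operations per call that is polynomial in $k$.

**Proposition 3.2** *There is a method which, for every $(\rho,L,R)$-admissible $F$, finds an $\varepsilon$-solution with $O(n\Lambda^2(\Lambda+\ln n))$ evaluations of $F$ and a number of operations polynomial in $n$ and $\Lambda$. It evaluates $F$ only at points of norm at most $2R$. It tolerates errors of norm $LR(\varepsilon/(2\kappa R))^c$ in these values, where $c$ is an absolute constant.*

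*Proof* Take $I=[0,2R]$ and $\mathcal C=\mathcal C_I$. Since $\zeta^*\in\mathcal C\subset\mathcal K$, we have $\zeta^*=S(0)$. Put

$$\varepsilon':=\frac{\varepsilon}{25\kappa},\qquad\sigma:=\frac{\varepsilon'^2}{64\kappa R},\qquad\delta:=\frac{\rho\sigma}4,$$

and allow errors $\delta/(32\kappa)$ in the values of $F$. Let $\mathcal B\subset\mathbb R^{n-1}$ be the ball with center $\zeta_2^*$ and radius $\sigma$. Given $z\in\mathbb R^{n-1}$, we will use $O(\Lambda^2)$ evaluations either to find an $\varepsilon$-solution or to separate $z$ strictly from $\mathcal B$. Separation is impossible for $z\in\mathcal B$, so Vaidya's method then proves the claim.

Choose a unit vector $w$ with $z\in\mathbb Rw$, and define on $I\times I$

$$G_i(s,t):=\big[F(su_w^{(1)}+tu_w^{(2)})\big]_i.$$

These functions are $L$-Lipschitz in each variable. If only $t$ changes, then $d=(t'-t)u_w^{(2)}$ and $B_1^w(d,g)=0$. Definition 2.1(b) therefore gives the hypothesis of Lemma 3.3 with $\mu=\rho/2$. That lemma yields $(s,t)$ after $O(\Lambda^2)$ evaluations.

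Let $\zeta:=su_w^{(1)}+tu_w^{(2)}$, and let $(0,p)$ be the component orthogonal to $E_w$ of the computed value of $F(\zeta)$. By Lemma 3.1(a),

$$\zeta=S(q+(0,p))\ \text{ with }\ \|q\|\le2\delta,\qquad\|p\|\le4LR,\qquad\langle p,\zeta_2\rangle=\langle p,z\rangle=0.$$

Compute $r(\zeta)$; the error is at most $\varepsilon'$. If the computed value is at most $4\varepsilon'$, then (7) gives $\|\zeta-\zeta^*\|\le25\kappa\varepsilon'=\varepsilon$, and we stop.

Otherwise, (7) gives $\|\zeta-\zeta^*\|>\varepsilon'$. The point $\zeta':=S(q)$ satisfies $\|\zeta'-\zeta^*\|\le\sigma\le\varepsilon'/2$ by (6). Proposition 3.1(a), applied to $q+(0,p)$ and $-p$, yields $\langle p,\zeta_2'\rangle\le-\rho\varepsilon'^2/4$. Hence, for all $v\in\mathcal B$,

$$\langle p,v\rangle\le-\frac{\rho\varepsilon'^2}4+8\sigma LR=-\frac{\rho\varepsilon'^2}8<0=\langle p,z\rangle .$$

This is the required separation. □

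## 4 Dimension-Free Complexity

In this section, we replace the factor $n$ by $\kappa$. The method is the iteration

$$0\in F(\zeta^k)+N_{\mathcal C}(\zeta^k)+\Gamma\,(0,z^k-z^{k-1}),\qquad z^k\in\partial\|\cdot\|(\zeta_2^k), \tag{8}$$

with averaging and restarts. It has the form of the Bregman iteration of [15] for the seminorm $\|\zeta_2\|$. We will see that pseudomonotonicity moves $z^k$ toward the direction of $\zeta_2^*$. First we show that one step of (8) is cheap.

**Lemma 4.1** *Let $F$ be $L$-Lipschitz and have the uniform $P^*$-property with modulus $\rho$. Let $I=[a,b]$, $\mathcal C=\mathcal C_I$, $W=b-a$ and $\Gamma=8LW$. Let $H\ge\Gamma$ bound $\|F\|$ on $\mathcal C$. Given $\|z\|\le1$ and $0<\delta\le LW$, one can compute $\zeta\in\mathcal C$ and $z'$ such that*

$$\|z'\|\le1,\qquad\langle z',\zeta_2\rangle=\|\zeta_2\|,\qquad\zeta=S\big(q+\Gamma(0,z-z')\big)\ \text{ for some }\|q\|\le\delta. \tag{9}$$

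*This takes $O(\ln^3(\kappa H/\delta))$ evaluations of $F$, with $O(n)$ operations per evaluation.*

*Proof* The set $\mathcal C$ lies in the ball with center $\frac{a+b}2e$ and radius $W/2$. So $F$ varies by at most $LW$ on $\mathcal C$.

Suppose first that $\|\Gamma z-F_2(ae)\|\le\Gamma/2$. Find $t\in I$ with $\operatorname{dist}(-F_1(te),N_I(t))\le\delta$ by bisection. Then $\zeta=te$ and $z'=z-F_2(te)/\Gamma$ satisfy (9). In the remaining case,

$$\|\Gamma z-F_2(x)\|\ge3LW\qquad\forall x\in\mathcal C. \tag{10}$$

*Step 1: eliminating the direction.* For $a\le s\le t\le b$, consider the self-map of the unit sphere

$$w\mapsto\frac{\Gamma z-F_2(x)}{\|\Gamma z-F_2(x)\|},\qquad x=su_w^{(1)}+tu_w^{(2)}.$$

By (10), the quotient is $1/(3W)$-Lipschitz in $x$, and $x$ is $(W/2)$-Lipschitz in $w$. So the map is a contraction with factor $1/6$. Let $w(s,t)$ be its fixed point and $\zeta(s,t)$ the corresponding $x$. For increments between two parameter pairs, the same bounds give

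$$\|\Delta\zeta\|\le\|\Delta(s,t)\|/\sqrt2+\|\Delta\zeta\|/6.$$

Thus $\zeta(s,t)$ is $1$-Lipschitz.

Put $y:=F(\zeta(s,t))-(0,\Gamma z)$ and $w=w(s,t)$. Then $y_2=-\|y_2\|w$. Hence $y\in E_w$, with coordinates

$$Y_1(s,t)=y_1+\|y_2\|,\qquad Y_2(s,t)=y_1-\|y_2\|.$$

Both are $\sqrt2L$-Lipschitz. By (10), for any two parameter pairs,

$$Y_1(s,t)-Y_2(s',t')\ge5LW. \tag{11}$$

*Step 2: monotonicity in $t$.* Compare the pairs $(s,t)$ and $(s,t')$ with $t'\neq t$, marking the second by primes. Let $d=\zeta'-\zeta$ and $g=F(\zeta')-F(\zeta)=y'-y$. Property 2.1(b) and (11) give

$$\begin{aligned}
B_1^w(d,g)&=p_{12}(t'-s)(Y_2'-Y_1)\le0,\\
B_2^w(d,g)&=p_{21}(s-t)(Y_1'-Y_2)+p_{22}(t'-t)(Y_2'-Y_2)\le p_{22}(t'-t)(Y_2'-Y_2).
\end{aligned}$$

Also $\|d\|^2\ge(t'-t)^2/2$, because $t=\lambda_2(\zeta)$ and $t'=\lambda_2(\zeta')$. Since $p_{22}\in[0,1]$, Definition 2.1(b) yields

$$(t'-t)(Y_2'-Y_2)\ge\tfrac\rho2(t'-t)^2. \tag{12}$$

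*Step 3: bisection.* For $s\in I$ and $\tau\in J:=[a-W,b]$, put

$$t:=\max\{s,\tau\},\qquad\theta:=1-(t-\tau)/W\in[-1,1],$$

$$G_1(s,\tau):=Y_1(s,t)-\Gamma\theta,\qquad G_2(s,\tau):=Y_2(s,t)+\Gamma\theta.$$

Let $\zeta=\zeta(s,t)$ and $z'=\theta w(s,t)$. Then $G_1,G_2$ are the coordinates of the vector $F(\zeta)+\Gamma(0,z'-z)\in E_w$. The first two conditions in (9) hold, because $\theta=1$ unless $t=s$, in which case $\zeta_2=0$.

The functions $G_i$ are $10L$-Lipschitz in each variable. In $\tau$, the function $G_2$ has slope $8L$ for $\tau\le s$, and it increases at rate at least $\rho/2$ for $\tau\ge s$, by (12). Apply Lemma 3.3 with accuracy $\delta/2$.

We claim that its output satisfies $N_J(\tau)\subset N_I(t)$. This is clear if $\tau>a-W$. If $\tau=a-W$, then $\theta\le0$ and $G_2\ge-\delta/2$, so (11) gives $G_1\ge G_2+5LW>\delta/2$. This forces $s=a$. Hence $t=a$, and the claim follows.

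By Lemma 3.1(a), there are now $\nu\in E_w\cap N_{\mathcal C}(\zeta)$ and $\|q\|\le\delta/2$ with

$$F(\zeta)+\nu=q+\Gamma(0,z-z').$$

*Step 4: inexact fixed points.* Each value of $G$ is obtained to the accuracy required in Lemma 3.3 by $O(\ln(\kappa H/\delta))$ steps of the contraction. At the end, compute a unit vector $\tilde w$ within $\delta/(12H)$ of $w(s,t)$. Replace $w$ by $\tilde w$ in $\zeta$, $\nu$ and $z'$, keeping $\theta$ and all coordinates. The relation $\nu\in N_{\mathcal C}(\zeta)$ and the first two conditions in (9) are preserved. Since $\|\nu\|\le4H$, the vector $q$ changes by at most $6H\|\tilde w-w\|\le\delta/2$. □

**Proposition 4.1** *There is a method which, for every $(\rho,L,R)$-admissible $F$, finds an $\varepsilon$-solution with $O(\kappa\Lambda^4)$ evaluations of $F$ and $O(n)$ operations per evaluation.*

*Proof* Suppose that $\xi\in\mathcal K$ and $\|\xi-\zeta^*\|\le D$, where $\varepsilon\le D\le R$. We compute a point of $\mathcal K$ within $D/2$ of $\zeta^*$ using $O(\kappa\Lambda^3)$ evaluations. Starting from $\xi=0$ and $D=R$, the claim follows after $O(\Lambda)$ such phases.

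Take

$$I:=\big[\max\{0,\lambda_1(\xi)-2D\},\ \lambda_2(\xi)+2D\big],\qquad\delta:=10^{-5}\frac{\rho\varepsilon^3}{\kappa^2R^2},\qquad T:=\lceil3072\kappa\rceil.$$

Then $\zeta^*\in\mathcal C=\mathcal C_I\subset\mathcal K$, so $\zeta^*=S(0)$. With $\beta:=\|\zeta_2^*\|$, the quantities of Lemma 4.1 satisfy

$$2D\le W\le2\|\xi_2\|+4D\le6(\beta+D),\qquad\Gamma\le48L(\beta+D)\le96LR. \tag{13}$$

Points of $\mathcal C$ have norm at most $5R$, so we may use $H=96LR$.

Choose a unit vector $z^0$ with $\xi_2=\|\xi_2\|z^0$. For $k=1,\dots,T$, apply Lemma 4.1 to $z^{k-1}$ to obtain $\zeta^k$ and $z^k$. Output the average of $\zeta^1,\dots,\zeta^T$. With $p^k:=\Gamma(z^{k-1}-z^k)$, (9) gives

$$\zeta^k=S\big(q^k+(0,p^k)\big),\qquad\|q^k\|\le\delta,\qquad\|p^k\|\le2\Gamma,\qquad\langle\zeta_2^k,p^k\rangle\le0. \tag{14}$$

The analysis has two cases. The method need not know which one occurs.

*Case 1: $\beta\le D/(6\kappa)$.* The point $\hat\zeta:=\lambda_1(\zeta^*)e\in\mathcal C$ is at distance $\sqrt2\beta$ from $\zeta^*$. Either $\hat\zeta=0$ or $F(\zeta^*)=0$, so $\langle F(\zeta^*),\zeta^k-\hat\zeta\rangle\ge0$. By (14), $\langle F(\zeta^k),\zeta^k-\hat\zeta\rangle\le\delta\|\zeta^k-\hat\zeta\|$. Property 2.2 at $\hat\zeta$ now gives $\rho\|\zeta^k-\hat\zeta\|\le\delta+\sqrt2L\beta$. Therefore

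$$\|\zeta^k-\zeta^*\|\le\delta/\rho+2\sqrt2\kappa\beta\le D/2$$

for every $k$, and the same holds for the average.

*Case 2: $\beta>D/(6\kappa)$.* Put $w^*:=\zeta_2^*/\beta$ and

$$A_k:=-\langle p^k,w^*\rangle=\Gamma\langle z^k-z^{k-1},w^*\rangle.$$

Proposition 3.1(b), applied to $q^k+(0,p^k)$ and $-p^k$, gives $\langle S(q^k)_2,p^k\rangle\le0$. Since $\|S(q^k)-\zeta^*\|\le2\delta/\rho$, we obtain

$$A_k\ge-\frac{4\Gamma\delta}{\rho\beta}\ge-\omega,\qquad\omega:=\frac{2304\kappa^2R\delta}{D}.$$

In particular, $|A_k|\le A_k+2\omega$.

Next apply (6) with base point $\zeta^*$, where $w=\pm w^*$. For $d^k:=\zeta^k-\zeta^*$, (4) and (14) give

$$\rho\|d^k\|^2\le\beta A_k+\|d^k\|\,|A_k|+2\delta\|d^k\|\le(\beta+\|d^k\|)(A_k+2\omega+2\delta).$$

In terms of the convex increasing function $\chi(t):=t^2/(\beta+t)$ on $[0,\infty)$, this reads

$$\rho\,\chi(\|d^k\|)\le A_k+2\omega+2\delta. \tag{15}$$

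The sum of the $A_k$ telescopes. To bound it, note that

$$\beta\|z^0-w^*\|\le\big|\beta-\|\xi_2\|\big|+\|\xi_2-\zeta_2^*\|\le2D.$$

Together with $\|z^0-w^*\|\le2$, this gives $\|z^0-w^*\|\le4D/(\beta+D)$. Hence, by (13),

$$\sum_{k=1}^TA_k\le\Gamma\big(1-\langle z^0,w^*\rangle\big)=\frac\Gamma2\|z^0-w^*\|^2\le\frac{384LD^2}{\beta+D}.$$

The choice of $\delta$ ensures $2\omega+2\delta\le\rho D^2/(16R)\le\rho D^2/(8(\beta+D))$. Averaging (15) and using Jensen's inequality, we find

$$\chi\Big(\Big\|\frac1T\sum_kd^k\Big\|\Big)\le\Big(\frac{384\kappa}T+\frac18\Big)\frac{D^2}{\beta+D}\le\frac{D^2}{4(\beta+D)}\le\chi(D/2).$$

So the average is within $D/2$ of $\zeta^*$. □

Using Proposition 3.2 when $n\le\kappa$ and Proposition 4.1 otherwise, we obtain (3). The matching lower bound is the classical resisting-oracle argument of [16], which we include for completeness.

**Proposition 4.2** *Let $\varepsilon\le R/6$. Suppose that a method finds an $\varepsilon$-solution for every affine $(\rho,L,R)$-admissible mapping that is strongly monotone with modulus $\rho$. Then in the worst case it uses at least $k:=\lfloor\min\{(n-1)/3,\kappa/8\}\rfloor$ evaluations.*

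*Proof* Assume $k\ge1$, and put $\theta:=1-2/\kappa$ and $\gamma:=R/\sqrt{8k}$. For orthonormal $v_1,\dots,v_{2k}\in\mathbb R^{n-1}$, define

$$F_1(\zeta):=L\Big(\zeta_1-\frac R2\Big),\qquad F_2(\zeta):=\frac L2\Big(\zeta_2-\theta\sum_{j<2k}\langle\zeta_2,v_j\rangle v_{j+1}-\gamma v_1\Big).$$

This mapping is strongly monotone with modulus $\rho$ and admissible, and its solution is $\zeta^*=(R/2,\ \gamma\sum_j\theta^{j-1}v_j)$.

Suppose that the method uses $k-1$ evaluations, and count its output as query $k$. Fix $v_1$. After query $j$, choose $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to the second components of the first $j$ queries. Choose the remaining vectors orthogonal to the second components of all $k$ queries. This is possible since $n-1\ge3k$. It is consistent, because the answer to query $j$ depends only on $v_1,\dots,v_{j+1}$.

The output has no component along $v_{k+1},\dots,v_{2k}$. Its error is therefore at least $\gamma\sqrt k\,\theta^{2k}\ge R/(2\sqrt8)>R/6$. □

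## 5 Complexity on Products of Cones

In this section, $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ with all $n_j\ge3$, and superscripts denote blocks. The inequalities in Definition 2.1(b) and (c) become

$$\max_j\max_iB_i^{w_j}(d^j,g^j)\ge\rho\|d\|^2\quad(\xi^j\in E_{w_j}),\qquad\qquad\max_j\lambda_2(d^j\circ g^j)\ge\rho\|d\|^2.$$

Lemma 3.1 applies in each block, so Lemma 3.2 holds with the same proof. We show that the two conditions have very different complexity. For the second one, we use the lower bound of Chen and Deng, which sharpens that of [17].

**Lemma 5.1** ([18]) *For each $m\ge2$, there are $M\ge1$ and $c>0$ with the following property. Consider the mappings $\varphi:[0,1]^m\to[0,1]^m$ for which $\varphi(t)-t$ is $M$-Lipschitz in the maximum norm. For all small $\varepsilon>0$, any deterministic algorithm that finds $t$ with $\|\varphi(t)-t\|_\infty\le\varepsilon$ for every such $\varphi$ needs at least $c\,\varepsilon^{1-m}$ values of $\varphi$ in the worst case.*

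**Proposition 5.1** *Fix $m$. There is a method which, for every $(\rho,L,R)$-admissible $F$, finds an $\varepsilon$-solution with*

$$O\big(n_1\cdots n_m(\Lambda+\ln n)^{3m}\big)$$

*evaluations and a number of operations polynomial in $n$ and $\Lambda$. The implied constant and the polynomial depend on $m$.*

*Proof* We use induction on $m$, starting from Proposition 3.2. Write $\zeta=(x,v)$, where $x$ is the first block, and correspondingly $F=(F^1,\tilde F)$. For fixed $x$, the mapping $\tilde F(x,\cdot)$ is $L$-Lipschitz and has the uniform $P^*$-property with modulus $\rho$. Let $v(x)$ solve its complementarity problem. By (6), $v$ is $2\kappa$-Lipschitz, so $\hat F(x):=F^1(x,v(x))$ is $3\kappa L$-Lipschitz.

Compare $(x,v(x))$ with $(x',v(x'))$. By Lemma 3.1(b), we can choose $w_2,\dots,w_m$ so that $B_i^{w_j}(d^j,g^j)\le0$ for all $j\ge2$. For $x\ne x'$, the maximum is then attained in the first block. Hence $\hat F$ has the uniform $P^*$-property with modulus $\rho$. Its solution is the first block of $\zeta^*$, and $\|v(0)\|\le2\kappa R$. So $\hat F$ is $(\rho,3\kappa L,R)$-admissible.

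Apply Proposition 3.2 to $\hat F$ with accuracy $\varepsilon/(6\kappa)$. At each query $\|x\|\le2R$, so $\tilde F(x,\cdot)$ is $(\rho,L,6\kappa R)$-admissible. By the error tolerance in Proposition 3.2, it is enough to compute $v(x)$ with accuracy $R(\varepsilon/(2\kappa R))^{c'}$, where $c'$ is absolute. This is a problem with $m-1$ blocks whose logarithmic parameter is $O(\Lambda)$. Multiplying the two evaluation counts gives the bound. For the final $x$, an approximation of $v(x)$ within $\varepsilon/2$ completes an $\varepsilon$-solution. □

By (7), the same order of work gives $r(\zeta)\le\varepsilon$. This is impossible under the next condition in (2).

**Proposition 5.2** *Fix $m\ge2$ and let $\mathcal K=(\mathcal K^3)^m$. Consider the solvable problems (1) in which $F$ is Lipschitz with constant $L=128$, has the uniform Jordan $P$-property with modulus $1/m$, and satisfies $\|F(0)\|\le101\sqrt m$. Any deterministic method that finds $\zeta$ with $r(\zeta)\le\varepsilon$ for all these problems needs $\Omega(\varepsilon^{1-m})$ evaluations as $\varepsilon\to0$. The implied constant depends on $m$.*

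*Proof* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and write $\zeta^j=(s_j,z_j)$. Put

$$\alpha:=3+4\mathrm i,\qquad P(s):=|\alpha s+100(s-1)|=\sqrt{(103s-100)^2+16s^2}.$$

The function $P$ is Lipschitz, increasing on $[1,\infty)$, and $P(1)=5$. On $[1,1.01]$ we have $0<103s-100\le4s$, and so $0<P'\le103/\sqrt2+4<77$ there.

Let $\hat s_j$ be the projection of $s_j$ onto $[1,1.01]$, and put $t_j:=100(\hat s_j-1)\in[0,1]$. For $\varphi$ and $M$ as in Lemma 5.1, let $\vartheta:=1/(100mM)$ and define

$$F^j(\zeta):=\big(100(s_j-1),\ \ \alpha z_j-P(\hat s_j)-\vartheta h_j\big),\qquad h_j:=\varphi_j(t)-t_j.$$

One value of $F$ requires one value of $\varphi$, and $\|F(0)\|\le101\sqrt m$.

We first check that $F$ belongs to the class. Omit the term $\vartheta h_j$ for the moment. An increment $d^j=(\tau,v)$ then produces $g^j=(100\tau,\alpha v-k\tau)$ with some $k\in[0,77]$. Thus $\|g^j\|\le127\|d^j\|$ and

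$$\begin{aligned}
\lambda_2(d^j\circ g^j)&=100\tau^2+3|v|^2-k\tau\operatorname{Re}v+|\tau|\,\big|(100+\alpha)v-k\tau\big|\\
&\ge23\tau^2+3|v|^2+26|\tau||v|\ \ge\ 3\|d^j\|^2.
\end{aligned}$$

For some $j$, this is at least $3\|d\|^2/m$. The omitted term changes each $g^j$ by at most $\|d\|/m$. Since $\lambda_2(d^j\circ g^j)=\max_wB_2^w(d^j,g^j)$, Property 2.1(a) shows that this value changes by at most $2\|d\|^2/m$. This gives the modulus $1/m$ and the Lipschitz constant $128$.

The problem is solvable. Indeed, for a fixed point $t$ of $\varphi$, take $s_j=1+t_j/100$ and $z_j=s_jP(s_j)/(\alpha s_j+t_j)$. Then $|z_j|=s_j$ and $F^j(\zeta)=t_j(1,-z_j/s_j)$, so (1) holds.

Now suppose that $r(\zeta)\le\varepsilon$ with $\varepsilon$ small. One more evaluation gives $\zeta^+$, which by (5) solves (1) for $F-q$, where $\|q\|\le256\varepsilon$. From here on, $s_j,z_j,t,h_j$ refer to $\zeta^+$. We show that $h_j=O(\varepsilon)$ for every $j$.

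Let $y:=F^j(\zeta^+)-q^j$. Since $0\le y_1=100(s_j-1)+O(\varepsilon)$, we have $s_j\ge1-O(\varepsilon)>0$. Complementarity gives $s_jy_2+y_1z_j=0$, that is,

$$(\alpha s_j+y_1)\,z_j/s_j=P(\hat s_j)+\vartheta h_j+O(\varepsilon).$$

We take moduli, using $|z_j|\le s_j$ and $P(\hat s_j)+\vartheta h_j>0$, and obtain

$$P(s_j)\,|z_j|/s_j=P(\hat s_j)+\vartheta h_j+O(\varepsilon). \tag{16}$$

If $s_j\le1+3\varepsilon$, then $t_j=O(\varepsilon)$ and (16) gives $-t_j\le h_j\le O(\varepsilon)$. Otherwise $y_1>0$, so $|z_j|=s_j$, and (16) becomes

$$\vartheta h_j=P(s_j)-P(\hat s_j)+O(\varepsilon).$$

For $s_j\le1.01$, the difference on the right vanishes. For $s_j>1.01$, it is nonnegative, while $t_j=1$ forces $h_j\le0$. In all cases $h_j=O(\varepsilon)$.

Thus $\|\varphi(t)-t\|_\infty=O(\varepsilon)$, with a constant depending only on $m$. Lemma 5.1 completes the proof. □

## 6 Final Remarks

We have studied what the weakening of strong monotonicity in [2] costs for Lipschitz mappings. On one second-order cone, the uniform $P^*$-property has the same deterministic evaluation complexity as strong monotonicity, up to a factor $O(\Lambda^4)$. On a fixed number $m\ge2$ of cones, it is the last condition in (2) under which the work can be polynomial in $\ln(1/\varepsilon)$. We have not tried to optimize the constants or the powers of $\Lambda$, and we make no claim about numerical performance.

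Two questions remain open. The first is the complexity under the uniform Jordan $P$-property on a single cone. For $m=1$, the construction in Proposition 5.2 encodes only a one-dimensional fixed point problem, which bisection solves.

The second concerns symmetric cones of higher rank. Proposition 3.1(a) works because the two terms in (6) coincide for perturbations orthogonal to $E_w$. In rank three or more, the corresponding terms involve different off-diagonal blocks. One then obtains a union of half-spaces instead of a cutting plane, and we do not know whether the complexity is still polylogarithmic in $\kappa$ and $R/\varepsilon$ in each fixed dimension.
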